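\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\F{{\mathbb F}}
\def\G{{\mathbb G}}
\def\HH{{\mathbb H}}
\def\Fo{{\mathcal F}}
\def\La{{\mathcal L}}
\def\D{{\mathcal D}}
\def\cov{\mathop{\rm cov}}
\def\var{\mathop{\rm var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cc}[1]{{\small\sc #1}}
\newcommand{\pf}[1]{\vspace{0.4cm}\noindent{\bf Proof of #1.}}
\def\eop{\hfill\mbox{$\Box$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Exact solution of the limit problem behind the isotonic\\ projection test for a monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The global limit theorems of isotonic inference involve variance constants that are defined as integrated covariances of functionals of Brownian motion with parabolic drift. We compute these constants. A Darboux transformation is shown to turn the Markov process of vertices of the convex minorant into a weighted shift, which gives the variance of its additive functionals as explicit Airy integrals. This covers the $L_p$-errors of the Grenander estimator and its number of jumps. For the Groeneboom--Jongbloed test of an increasing hazard the integrals cancel, and the constant is exactly one ninth of the variance of Chernoff's distribution. We further identify the limiting cumulant generating function of the test statistic through the principal eigenvalue of an explicit Schr\"odinger operator. From this we obtain the exact exponential rate of the null rejection probability, for every vanishing critical value that exceeds the null mean by at least a fixed factor.
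\end{abstract}

\noindent
{\small {\it AMS subject classifications.} Primary: 62G10, 60J65; secondary: 62N05, 60F10.\\
{\it Keywords.} failure rate, convex minorant, Airy function, Darboux transformation, large deviations.}

\section{Introduction}
\label{sec:intro}
A device ages if its hazard rate increases, that is, if its cumulative hazard is convex. A natural way to test for this property is to measure how far the empirical cumulative hazard lies above its greatest convex minorant. The hard part is the null distribution. \cc{Durot (2008)} calibrates a supremum distance at a constant hazard, which is safe but conservative, and \cc{Hall and Van Keilegom (2005)} calibrate a related statistic by resampling from a kernel estimate. \cc{Groeneboom and Jongbloed (2012)} use an integral distance $T_n$ and a smoothed isotonic bootstrap. For strictly increasing hazards, \cc{Groeneboom and Jongbloed (2013)} prove that $T_n$ is asymptotically normal, with a variance proportional to
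\begin{equation}
\label{eq:const}
2\int_0^\infty\cov\bigl(\zeta(0),\zeta(x)\bigr)\,dx .
\end{equation}
Here $\zeta$ is the distance of $W(x)+x^2$ to its greatest convex minorant, and $W$ is two-sided Brownian motion.

Constants of this kind occur throughout the subject. The first appeared in the central limit theorem for the $L_1$-error of the Grenander estimator, see \cc{Groeneboom (1985)} and \cc{Groeneboom, Hooghiemstra and Lopuha\"a (1999)}. Others belong to the $L_p$-errors, studied in \cc{Kulikov and Lopuha\"a (2005)} and \cc{Durot (2007)}, and to the distances between a cumulative estimator and its concave majorant, studied in \cc{Durot and Tocquet (2003)}, \cc{Kulikov and Lopuha\"a (2008)} and \cc{Lopuha\"a and Musta (2018)}. The process behind all of them was characterized in \cc{Groeneboom (1989)}, and its marginal law, Chernoff's distribution, was computed in \cc{Groeneboom and Wellner (2001)}. In the language of Burgers turbulence, \cc{Frachebourg and Martin (2000)} express its two-point distribution as a multiple integral and determine its behavior at large distances. To our knowledge, however, none of the variance constants has been evaluated analytically. The closest work is \cc{Groeneboom (2011)}, on the number of vertices of the minorant. There the mean is found exactly, while for the variance constant a numerical scheme gives $0.986$ and a simulation gives $1.029$.

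In this paper we show that the process is exactly solvable. Its generator is a Darboux transform of a first order operator, and as a result the variance of an additive functional is an explicit integral of Airy functions. For the constant (\ref{eq:const}) we find
$$
2\int_0^\infty\cov\bigl(\zeta(0),\zeta(x)\bigr)\,dx=\frac v9=0.029284\ldots,
$$
where $v$ is the variance of Chernoff's distribution. We then go beyond the normal approximation and determine the exponential rate of $P(T_n\ge t_n)$, from critical values of order $n^{-2/3}$ up to any sequence $t_n\to0$. In particular this shows how conservative calibration at a constant hazard is.

Section \ref{sec:main} contains the setting and the general theorems. In section \ref{sec:const} the constants are evaluated and compared with earlier numerical work. All proofs are in the appendix.

\section{Setting and main results}
\label{sec:main}
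Let $X_1,\dots,X_n$ be a sample from a distribution on $[0,\infty)$ with density $f_0$, distribution function $F_0$, hazard $h_0$ and cumulative hazard $H_0$. Let $\F_n$ be the empirical distribution function, let $\HH_n=-\log(1-\F_n)$, and let $\hat H_n$ be the greatest convex minorant (GCM) of $\HH_n$ on a fixed interval $[0,a]$. With $\hat F_n=1-e^{-\hat H_n}$, the test statistic is
$$
T_n=\int_{[0,a]}\bigl\{\F_n(x-)-\hat F_n(x)\bigr\}\,d\F_n(x).
$$
We assume that $h_0$ is continuously differentiable on $[0,a]$, with $h_0>0$ and $h_0'>0$ there, and put
$$
r(x)=2h_0(x)f_0(x)/h_0'(x),\qquad x\in[0,a].
$$

The limit problem concerns $V(x)=W(x)+x^2$, its GCM $C$ on $\R$, and the stationary process $\zeta=V-C$. A maximal interval on which a convex minorant is linear is called a face. Define
$$
\tau(c)=\text{the largest minimizer of }x\mapsto W(x)+(x-c)^2,\qquad U(c)=\tau(c)-c .
$$
If $\tau$ jumps at $c$, then $[\tau(c-),\tau(c)]$ is a face of $C$, and we write $e_c$ for the excursion of $\zeta$ on this face, shifted to start at time zero. The variable $U(0)$ has Chernoff's distribution, and
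$$
v=EU(0)^2\approx0.26355964 .
$$

The variable $s$ will always run over the imaginary axis. We use the notation
$$
\Fo f(s)=\int_\R e^{sx}f(x)\,dx,\qquad \La\kappa(s)=\int_0^\infty e^{-s\ell}\kappa(\ell)\,d\ell,
$$
and the symmetric bilinear form
$$
[f,k]=\int_\R f(-x)k(x)\,dx=\frac1{2\pi i}\int_{i\R}\Fo f\,\Fo k\,ds .
$$
Let ${\rm Ai}$ be the Airy function, with zeros $0>a_1>a_2>\cdots$, and put
\begin{equation}
\label{eq:riccati}
u(s)=\frac{2^{1/3}}{{\rm Ai}(2^{-1/3}s)},\qquad q=-\frac{u'}{u},\qquad\text{so that}\quad q'+q^2=\frac s2 .
\end{equation}
Let $X_{\rm ex}$ be the area under a standard Brownian excursion. By the formula of Darling and Louchard (see \cc{Janson (2007)}),
\begin{equation}
\label{eq:nu}
\nu(\ell):=4\ell\sum_{j\ge1}\exp\bigl(2^{1/3}a_j\ell\bigr)=\sqrt{\frac2{\pi\ell}}\;E\exp\bigl(-2\ell^{3/2}X_{\rm ex}\bigr),\qquad \ell>0 .
\end{equation}

We take the following facts from \cc{Groeneboom (1989)}; they are collected in section 2 of \cc{Groeneboom (2011)}. The function $\nu$ is integrable and $\La\nu=-4q'$. The smooth function $g$ with $\Fo g=u$ is positive, decays exponentially at $-\infty$, and is $O(xe^{-2x^3/3})$ at $+\infty$. The process $U$ is stationary and Markov, with marginal density $\frac12g(x)g(-x)$. It has finitely many jumps on bounded intervals, moves with velocity $-1$ between them, and jumps from $x$ to $x+\ell$ at rate $\nu(\ell)g(x+\ell)\,d\ell/g(x)$.

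Let $Q_\ell$ be the law of a Brownian excursion $e$ of length $\ell$, reweighted by $\exp(-2\int e)$ and normalized. We also write $Q_\ell$ for the corresponding expectation. Define
$$
S^0_tf(x)=\exp\bigl\{-\tfrac23\bigl(x^3-(x-t)^3\bigr)\bigr\}f(x-t),\qquad
J_\kappa f(x)=\int_0^\infty\kappa(\ell)f(x+\ell)\,d\ell ,
$$
and, for $\kappa\ge0$,
$$
S_t^\kappa=\sum_{m\ge0}\ \int_{t_0+\dots+t_m=t,\ t_i\ge0}S^0_{t_0}J_\kappa S^0_{t_1}\cdots J_\kappa S^0_{t_m}\,dt_1\cdots dt_m .
$$
The substitutions $x\mapsto t-x$ and $x\mapsto-x-\ell$ show that these operators are symmetric for $[\cdot,\cdot]$. Since
\begin{equation}
\label{eq:cubic}
\tfrac23\bigl(x^3-(x-t)^3\bigr)=\tfrac16t^3+2t\bigl(x-\tfrac12t\bigr)^2,
\end{equation}
the weighted shift $S_t^0$ has norm $e^{-t^3/6}$ on $L_2=L_2(\R)$.

\begin{lemma}
\label{lem:FK}
(i) Given $U$, the excursions $e_c$ are independent, and an excursion of length $\ell$ has law $Q_\ell$.

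\noindent
(ii) Let $\Psi$ be a real measurable functional of an excursion and $\kappa(\ell)=\nu(\ell)Q_\ell e^{\Psi}$. Then, for $f_1,f_2\ge0$,
$$
E\Bigl\{f_1(-U(0))\exp\Bigl(\sum_{0<c\le t}\Psi(e_c)\Bigr)f_2(U(t))\Bigr\}=\tfrac12\bigl[gf_1,S^\kappa_t(gf_2)\bigr].
$$
\end{lemma}

\begin{remark}
{\rm The lemma reformulates known structure. For the excursions, compare \cc{Groeneboom (1989)} and \cc{Giraud (2001)}. The convolution identity behind (ii) appears in \cc{Frachebourg and Martin (2000)} and \cc{Menon and Srinivasan (2010)}.}
\end{remark}

Write $S_t=S_t^\nu$. By the lemma, the transition operator of $U$ is $f\mapsto S_t(gf)/g$, and centered functions $f$ correspond to functions $k=gf$ in
$$
L_2^0=\{k\in L_2:[g,k]=0\}.
$$
Our first theorem says that one integral transform removes all the jumps from this operator.

\begin{theorem}
\label{th:darboux}
The formula
$$
\Fo(Rk)(s)=\frac1{u(s)}\int_{-i\infty}^su(z)\,\Fo k(z)\,dz
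$$
defines a bounded injective operator $R:L_2^0\to L_2$. The space $L^0_2$ is invariant under $S_t$, and on this space
$$
RS_t=S_t^0R,\qquad t\ge0 .
$$
Moreover, for $f,k\in L_2^0$,
\begin{equation}
\label{eq:intcov}
\int_0^t[f,S_ck]\,dc=\tfrac12\bigl[Rf,S^0_tRk\bigr]-\tfrac12[Rf,Rk].
\end{equation}
\end{theorem}

The proof factors a second order operator and reverses the factors. This is the classical device of Darboux, see \cc{Crum (1955)}.

Now consider an additive functional
$$
\Phi(L)=\int_0^LG(U(c))\,dc+\sum_{0<c\le L}\Psi(e_c).
$$
The choice $G(x)=|x|^p$ corresponds to the $L_p$-error of an isotonic estimator, $\Psi=1$ to its number of jumps, and $\Psi(e)=\int e^p$ to the $L_p$-distance between a cumulative estimator and its GCM.

\begin{theorem}
\label{th:var}
Let $G$ be measurable, even and of polynomial growth, and let $|\Psi(e)|$ be bounded by a polynomial in the length and the maximum of $e$. Put
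$$
\kappa_j(\ell)=\nu(\ell)Q_\ell\Psi^j,\qquad \mu=\tfrac12[g,Gg+J_{\kappa_1}g],\qquad k=(G-\mu)g+J_{\kappa_1}g .
$$
Then $E\Phi(L)=\mu L$ and, for every $L>0$,
$$
\var\Phi(L)=\sigma^2L+\frac12\int_0^L\bigl[Rk,S_t^0Rk\bigr]\,dt,
$$
where
\begin{equation}
\label{eq:sigma}
\sigma^2=\frac1{4\pi i}\int_{i\R}\biggl\{u(s)^2\La\kappa_2(s)-\frac1{u(s)^2}\Bigl(\int_{-i\infty}^su\,\Fo k\,dz\Bigr)^2\biggr\}\,ds .
\end{equation}
In particular, $\var\Phi(L)=\sigma^2L+{\rm constant}+O(e^{-L^3/6})$.
\end{theorem}

We next turn to exponential moments. Let $A_L$ be the area between $V$ and the GCM of its restriction to $[0,L]$, and put $\Lambda_L(\theta)=L^{-1}\log Ee^{\theta A_L}$.

\begin{theorem}
\label{th:cgf}
(i) Let $G=0$ and $\kappa(\ell)=\nu(\ell)Q_\ell e^\Psi$, and suppose that $\int_0^\infty\kappa(\ell)e^{-b\ell^3/6}\,d\ell<\infty$ for some $b\in[0,1)$. Then $L^{-1}\log Ee^{\Phi(L)}$ has a finite limit as $L\to\infty$. If $\kappa$ is integrable, the limit is the largest real $\beta$ for which
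$$
-2w''(s)+\{s+\La\kappa(s)\}w(s)=\beta w(s)
$$
has a nonzero solution that is square integrable on the imaginary axis.

\noindent
(ii) For $\Psi(e)=\theta\int e$, part (i) applies for all $\theta<4$. The limit $\Lambda(\theta)$ is analytic on $(-\infty,4)$, with $\Lambda'(0)=2v$ and $\Lambda''(0)=v/9$. For $\theta<2$ the function $\kappa$ is integrable, and the equation is
\begin{equation}
\label{eq:schr}
-2w''+\Bigl\{s-4\lambda\frac{d^2}{ds^2}\log{\rm Ai}\bigl((2\lambda^2)^{-1/3}s\bigr)\Bigr\}w=\beta w,\qquad\lambda=1-\tfrac12\theta .
\end{equation}

\noindent
(iii) Put $\Lambda(4)=\Lambda(4-)$, and $\Lambda(\theta)=\infty$ for $\theta>4$. Then $\Lambda(\theta)=\lim_L\Lambda_L(\theta)=\sup_L\Lambda_L(\theta)$ for all $\theta\ge0$.
\end{theorem}

So (\ref{eq:schr}) determines $\Lambda$, directly for $\theta<2$ and by analytic continuation up to $4$. This single function governs the upper tail of $T_n$ for every $F_0$ under consideration.

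\begin{theorem}
\label{th:tail}
Let $m=2v\int_0^ar^{1/3}\,dF_0$ and $\theta_*=4/\max_{[0,a]}r$, and define
$$
K(\theta)=\int_0^ar(x)^{-2/3}\Lambda\bigl(\theta r(x)\bigr)\,dF_0(x),\qquad
I(y)=\sup_{0\le\theta<\theta_*}\{\theta y-K(\theta)\}.
$$
If $t_n\to0$ and $\liminf n^{2/3}t_n>m$, then
$$
\log P(T_n\ge t_n)\sim-n^{1/3}I\bigl(n^{2/3}t_n\bigr),\qquad n\to\infty .
$$
If moreover $n^{2/3}t_n\to\infty$, the right-hand side is asymptotic to $-\theta_*nt_n$.
\end{theorem}

\begin{remark}
{\rm At a constant hazard $T_n$ is of order $n^{-1/2}$ (Theorem 2.2 of \cc{Groeneboom and Jongbloed (2012)}), so calibration there leads to critical values $t_n\sim cn^{-1/2}$. Under $F_0$ the rejection probability is then
$$
\exp\Bigl\{-(2c+o(1))\sqrt n\,\min_{[0,a]}\frac{h_0'}{h_0f_0}\Bigr\}.
$$
The far tail is therefore exponential in $t_n$ and not Gaussian. The proof shows that this rate is attained by a single long excursion near a maximum point of $r$.}
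\end{remark}

\section{Evaluation of the constants}
\label{sec:const}
For several classical functionals, formula (\ref{eq:sigma}) simplifies. Apart from $v$, the first three cases below involve only the number
\begin{equation}
\label{eq:gamma}
\gamma=\frac{2^{4/3}}{2\pi i}\int_{i\R}{\rm Ai}(z)^2\Bigl(\int_{-i\infty}^z\frac{w+3\cdot2^{2/3}v}{{\rm Ai}(w)^2}\,dw\Bigr)^2dz .
\end{equation}

\begin{theorem}
\label{th:const}
(i) We have $E\zeta(0)=2v$ and
$$
2\int_0^\infty\cov\bigl(\zeta(0),\zeta(x)\bigr)\,dx=\frac v9 .
$$
(ii) The number $N(L)$ of jumps of $\tau$ in $(0,L]$ satisfies $\var N(L)/L\to\frac{88}9v-\frac83\gamma$.

\noindent
(iii) We have $2\int_0^\infty\cov\bigl(U(0)^2,U(c)^2\bigr)\,dc=\frac49v-\frac1{12}\gamma$.

\noindent
(iv) For $p>0$, with $k_p(x)=(|x|^p-E|U(0)|^p)g(x)$,
$$
8\int_0^\infty\cov\bigl(|U(0)|^p,|U(c)|^p\bigr)\,dc
=\frac1\pi\int_\R{\rm Ai}(2^{-1/3}iy)^2\Bigl(\int_{-\infty}^y\frac{\Fo k_p(it)}{{\rm Ai}(2^{-1/3}it)}\,dt\Bigr)^2dy .
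$$
\end{theorem}

For $p=1$, the left side of (iv) is the limit variance of the $L_1$-error of the Grenander estimator. The value of $E\zeta(0)$ is not new: it is obtained in Remark 2.7 of \cc{Groeneboom (2011)}, assuming a relation of \cc{Meyer and Woodroofe (2000)}. Inserting (i) in Theorem 2.1 of \cc{Groeneboom and Jongbloed (2012)} gives
$$
ET_n\sim2v\,n^{-2/3}\int_0^ar^{1/3}\,dF_0,\qquad
n^{5/6}\{T_n-ET_n\}\stackrel{\cal D}\longrightarrow N\Bigl(0,\frac v9\int_0^ar^{4/3}\,dF_0\Bigr).
$$
In applications the two integrals still have to be estimated, a question we do not address.

Moving the contour in (\ref{eq:gamma}) to ${\rm Re}\,z=-1$ and using quadrature with step $1/2$ gives $\gamma\approx0.580$. This value carries no certified error bound and is not used in the proofs. Table \ref{table:const} shows the resulting numbers. For the number of jumps, the formula agrees with the simulation in \cc{Groeneboom (2011)}, which that paper regards as the more reliable of its two values.

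\begin{table}[ht]
\centering
\caption{Variance constants $\lim_L\var\Phi(L)/L$.}
\label{table:const}
\vspace{0.3cm}
\begin{tabular}{|l|c|c|c|}
\hline
Functional & Exact value & Numerically & Groeneboom (2011)\\
\hline
Area above the minorant & $v/9$ & $0.029284$ & \\
Number of jumps & $88v/9-8\gamma/3$ & $1.03$ & $1.029$ and $0.986$\\
Integral of $U^2$ & $4v/9-\gamma/12$ & $0.0688$ & \\
\hline
\end{tabular}
\end{table}

\section{Appendix}
\label{sec:app}

\pf{Lemma \ref{lem:FK}}
(i) Given the GCM of Brownian motion on a bounded interval, the excursions above its faces are independent Brownian excursions (\cc{Groeneboom (1983)}, \cc{Pitman and Uribe Bravo (2012)}). Fix $N$, and let $C_N$ be the GCM of $Y=V-V(-N)$ on $[-N,N]$. By the Cameron--Martin formula, the law of $Y$ has a density with respect to Wiener measure proportional to
$$
\exp\Bigl\{\int2x\,dY\Bigr\}=\exp\Bigl\{2NC_N(N)-2\int C_N\Bigr\}\prod_{\rm faces}\exp\Bigl(-2\int e\Bigr).
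$$
Hence, given $C_N$ and the increments of $W$ outside $[-N,N]$, the excursions above the faces of $C_N$ are independent with laws $Q_\ell$. These data determine $C$ up to an additive constant, and so determine $U$. Every face of $C$ contained in $[-N,N]$ is a face of $C_N$, with the same excursion. Since $N$ is arbitrary, (i) follows.

(ii) Let $M_0=-d/dx-2x^2$. Under $\Fo$, the operator $M_0$ becomes $-2\,d^2/ds^2+s$, and $J_\nu$ becomes multiplication by $-4q'$. From (\ref{eq:riccati}) we get $2u''=2(q^2-q')u=(s-4q')u$, that is,
$$
M_0g+J_\nu g=0 .
$$
The total jump rate at $x$ is therefore $J_\nu g(x)/g(x)=g'(x)/g(x)+2x^2$. Starting from $x$, the probability of no jump during a time $t$ is
$$
\frac{g(x-t)}{g(x)}\exp\bigl\{-\tfrac23\bigl(x^3-(x-t)^3\bigr)\bigr\}.
$$
By (i), a jump from $x$ to $x+\ell$ carries the weight $\kappa(\ell)g(x+\ell)\,d\ell/g(x)$. Along a path with $m$ jumps the ratios of values of $g$ telescope, and what remains is the $m$th term of $S^\kappa_t(gf_2)/g$. Sum over $m$ and integrate against $\frac12g(x)g(-x)f_1(-x)$.
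\eop

\pf{Theorem \ref{th:darboux}}
The generator of $S^0_t$ on $L_2$ is $M_0$ with the maximal domain $\{f\in L_2:M_0f\in L_2\}$, derivatives being distributional. Indeed, the maximal operator extends the generator, and $1-M_0$ is injective on the maximal domain because $e^{-x-2x^3/3}\notin L_2$. As $J_\nu$ is bounded, $S_t$ is the strongly continuous semigroup with generator $M=M_0+J_\nu$ on the same domain. We have $[g,S_tk]=[S_tg,k]=[g,k]$, so $L^0_2$ is invariant.

In the rest of this proof we identify functions with their transforms. Since ${\rm Ai}'(z)/{\rm Ai}(z)\sim-\sqrt z$ on the imaginary axis, $q(s)=O(|s|^{1/2})$ and $\frac d{dy}\log|u(\pm iy)|\to-\infty$ as $y\to\infty$. So there is a constant $c_0$ with
\begin{equation}
\label{eq:ratio}
|u(\pm i(y+t))|\le c_0e^{-t}|u(\pm iy)|,\qquad y,t\ge0 .
\end{equation}
For $k\in L_2^0$ we have $\int_{-i\infty}^suk=-\int_s^{i\infty}uk$. Use the first form on the lower half of the axis and the second on the upper half. Then (\ref{eq:ratio}) bounds $|Rk|$ by the convolution of $|k|$ with $c_0e^{-|t|}$, so $R$ is bounded.

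Put $B_\pm=d/ds\pm q$. Then $(uf)'=uB_-f$, so $B_-Rk=k$, and $R$ is injective. By (\ref{eq:riccati}),
\begin{equation}
\label{eq:factor}
-2B_-B_+=-2\frac{d^2}{ds^2}+s-4q'=M,\qquad -2B_+B_-=-2\frac{d^2}{ds^2}+s=M_0 .
\end{equation}
Let $w\in L_2^0$ be in the domain of $M$. Then $Mw\in L^0_2$, the derivative $w''$ is locally square integrable, and $(uB_+w)'=-\frac12uMw$. Hence
$$
uB_+w=c_1-\tfrac12\int_{-i\infty}^suMw
$$
for some constant $c_1$. On the other hand, $uB_+w=(uw)'+2quw$, and $quw$ is integrable. It follows that $uw=c_1s+o(|s|)$ as $s\to-i\infty$. Since $uw$ is integrable, $c_1=0$. Thus $RMw=-2B_+w$, and in particular $B_+w\in L_2$. The second identity in (\ref{eq:factor}) now gives
$$
M_0Rw=-2B_+B_-Rw=-2B_+w=RMw .
$$
So $Rw$ is in the domain of $M_0$. Applying this to $S_cw$, we see that $c\mapsto S^0_{t-c}RS_cw$ has derivative zero. Therefore $RS_tw=S^0_tRw$, and this extends to $L_2^0$ by density.

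For $f\in L_2^0$ we have $(w\,Rf)'=wf+(B_+w)Rf$. Both terms on the right are integrable, as is $w\,Rf$. So the right side has integral zero, which means that
\begin{equation}
\label{eq:green}
[f,w]=\tfrac12[Rf,RMw].
\end{equation}
Taking $w=\int_0^tS_ck\,dc$, for which $Mw=S_tk-k$, we obtain (\ref{eq:intcov}).
\eop

\pf{Theorem \ref{th:var}}
By (\ref{eq:nu}) and the Cauchy--Schwarz inequality, $\nu(\ell)Q_\ell|\Psi|^j$ is at most a polynomial in $\ell$ times $\ell^{-1/2}\{E\exp(-4\ell^{3/2}X_{\rm ex})\}^{1/2}$. The last factor decays exponentially, again by (\ref{eq:nu}). So these functions are integrable. As $Gg\in L_2$, we get $k\in L_2^0$, and all expressions below remain finite when $G$ and $\Psi$ are replaced by their absolute values.

By Lemma \ref{lem:FK}(i), the mean rate of increase of $\Phi$ in state $x$ is $(Gg+J_{\kappa_1}g)(x)/g(x)$. Hence $E\Phi(L)=\mu L$. Consider the second moment measure of $d\Phi(c)-\mu\,dc$. The squared jumps give it the mass $\frac12[g,J_{\kappa_2}g]\,dc$ on the diagonal. By the Markov property, its density at two times a distance $c>0$ apart is
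\begin{equation}
\label{eq:covdens}
\tfrac12\bigl[g,(G-\mu+J_{\kappa_1})S_ck\bigr]=\tfrac12[k,S_ck].
\end{equation}
Here we used that $G$ is even and that $J_{\kappa_1}$ is symmetric. Therefore
$$
\var\Phi(L)=\tfrac12L[g,J_{\kappa_2}g]+\int_0^L\int_0^t[k,S_ck]\,dc\,dt .
$$
Now (\ref{eq:intcov}) gives the result with $\sigma^2=\frac12[g,J_{\kappa_2}g]-\frac12[Rk,Rk]$, which is (\ref{eq:sigma}). The last statement follows from $\|S^0_t\|=e^{-t^3/6}$.
\eop

\pf{Theorem \ref{th:const}}
The covariances in (iii) and (iv) are integrable, since $U$ has all moments and is strongly mixing at a faster than exponential rate (\cc{Groeneboom (2011)}, Lemma 2.7). Twice their integral is thus the constant $\sigma^2$ of Theorem \ref{th:var}, and (iv) is (\ref{eq:sigma}) with $s=iy$.

For the other parts, define
$$
\av f=\frac1{4\pi i}\int_{i\R}fu^2\,ds,\qquad \D f=f'-2qf=\frac{(u^2f)'}{u^2}.
$$
Then $\av1=\frac12[g,g]=1$. If $f$ and $f'$ have polynomial growth, then $\av{\D f}=0$. If in addition $\Fo k=u\,\D f$, then $\Fo Rk=uf$, so that
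\begin{equation}
\label{eq:sigma2}
\sigma^2=\av{\La\kappa_2}-\av{f^2}.
\end{equation}
Since $\Fo(xg)=-qu$, we have $\av{q^2}=\frac12[xg,xg]=-v$. From $\av{\D q}=0$ and (\ref{eq:riccati}) we get
$$
\av{q'}=-2v,\qquad\av s=-6v .
$$
Let $\eta(s)=u(s)^{-2}\int_{-i\infty}^s(z+6v)u(z)^2\,dz$. Because $\av{s+6v}=0$, the bound (\ref{eq:ratio}) shows that $\eta$ has polynomial growth. The substitution $s=2^{1/3}z$ gives $\av{\eta^2}=\gamma$. Using $q''=\frac12-2qq'$ and $q'''=-2q'^2-2qq''$, we find
\begin{align*}
\D\eta&=s+6v,&\D(sq')&=q'+2sq''-\tfrac12s,\\
\D q&=3q'-s,&\D(s^2q'')&=2sq''+2s^2(q'''+q'^2).
\end{align*}
Averaging the two identities on the right gives
\begin{equation}
\label{eq:mom1}
\av{sq''}=-\tfrac12v,\qquad\av{s^2(q'''+q'^2)}=\tfrac12v .
\end{equation}

The function $\chi=u\eta$ satisfies $B_-\chi=(s+6v)u$. Applying $-2B_+$ and using (\ref{eq:factor}), we get $-2\chi''+s\chi=-2u$. Multiply by $\chi'$ and integrate by parts. This yields $-\frac12\int\chi^2=2\int u'\chi$, that is,
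\begin{equation}
\label{eq:mom2}
\av{q\eta}=\tfrac14\gamma .
\end{equation}
Next, $\av{\D(s(s+6v))}=0$ gives $\av{qs(s+6v)}=-3v$. Since $\D(sq\eta)=q\eta+sq'\eta+qs(s+6v)$, it follows that
\begin{equation}
\label{eq:mom3}
\av{sq'\eta}=3v-\tfrac14\gamma .
\end{equation}

(i) Take $G=0$ and $\Psi(e)=\int e$. For $\lambda=1-\frac12\theta>0$, formula (\ref{eq:nu}) shows that
\begin{equation}
\label{eq:scaled}
\nu(\ell)Q_\ell e^{\theta\Psi}=\lambda^{1/3}\nu(\lambda^{2/3}\ell),\quad\text{with Laplace transform}\quad-4\lambda^{-1/3}q'(\lambda^{-2/3}s).
\end{equation}
Differentiating at $\theta=0$ we obtain
$$
\La\kappa_1=-\tfrac23(q'+2sq''),\qquad\La\kappa_2=-\tfrac19\bigl(4q'+14sq''+4s^2q'''\bigr).
$$
So $\mu=\av{\La\kappa_1}=2v$, and $\Fo k/u=\La\kappa_1-2v=-\frac13\D(2sq'+\eta)$. By (\ref{eq:sigma2}), (\ref{eq:mom1}) and (\ref{eq:mom3}),
\begin{align*}
9\sigma^2&=-4\av{q'}-14\av{sq''}-4\av{s^2(q'''+q'^2)}-4\av{sq'\eta}-\av{\eta^2}\\
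&=8v+7v-2v-(12v-\gamma)-\gamma=v .
\end{align*}
In this case $\Phi(L)=\int_{\tau(0)}^{\tau(L)}\zeta$. The stationary process $\zeta$ has all moments, and $L^{-1}\var\int_0^L\zeta$ converges to (\ref{eq:const}) (\cc{Groeneboom and Jongbloed (2013)}, section 2). By Minkowski's and H\"older's inequalities,
$$
\Bigl\|\Phi(L)-\int_0^L\zeta\Bigr\|_2\le2\|\zeta(0)\|_4\int_\R P\bigl(|U(0)|\ge|x|\bigr)^{1/4}dx .
$$
This bound is finite and independent of $L$, and (i) follows.

(ii) For $G=0$ and $\Psi=1$ we have $\La\kappa_1=\La\kappa_2=-4q'$ and $\mu=8v$. Then $\Fo k/u=-4q'-8v=-\frac43\D(q+\eta)$. By (\ref{eq:sigma2}) and (\ref{eq:mom2}), $\sigma^2=8v-\frac{16}9(-v+\frac12\gamma+\gamma)$.

(iii) For $G(x)=x^2$ and $\Psi=0$ we have $\Fo k/u=u''/u-v=\frac12s-2q'-v=-\frac16\D(4q+\eta)$. Hence $\sigma^2=-\frac1{36}(-16v+2\gamma+\gamma)$.
\eop

\pf{Theorem \ref{th:cgf}}
We use the following Perron--Frobenius theorem (\cc{Nagel (1986)}, sections C-III.3 and C-IV.1). Suppose that a strongly continuous semigroup on an $L_2$-space is positive and irreducible, and that its generator has compact resolvent. Then the spectral bound of the generator is finite, equals the growth bound of the semigroup, and is an algebraically simple eigenvalue with an almost everywhere positive eigenfunction.

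(i) Let ${\cal H}_b$ be the space with norm $\|f\|_b=\|e^{2bx^3/3}f\|_{L_2}$. It contains $g$, and $|[f,k]|\le\|f\|_b\|k\|_b$. When we identify ${\cal H}_b$ with $L_2$ by means of the weight, the exponent in $S^0_t$ is multiplied by $1-b$. By (\ref{eq:cubic}), the kernel of $J_\kappa$ is then at most $\kappa(\ell)e^{-b\ell^3/6}$. So $J_\kappa$ is bounded, and $S^\kappa_t$ is a positive strongly continuous semigroup on ${\cal H}_b$, with generator $M_0+J_\kappa$.

Under the same identification, the kernel of the resolvent $(\beta-M_0)^{-1}$ at $(x,x-t)$ is
$$
\exp\bigl\{-\beta t-(1-b)\bigl(\tfrac16t^3+2t(x-\tfrac12t)^2\bigr)\bigr\},\qquad t>0 .
$$
This is square integrable in $(x,t)$. Hence $M_0$, and with it $M_0+J_\kappa$, has compact resolvent. For large $\beta$ the resolvent of $M_0+J_\kappa$ dominates $(\beta-M_0)^{-1}J_\kappa(\beta-M_0)^{-1}$. As $\kappa>0$, this operator maps nonzero nonnegative functions to strictly positive functions, so the semigroup is irreducible.

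Let $\beta_0$ be the spectral bound and $\psi$ the positive eigenfunction, with $[\psi,\psi]=1$. By Lemma \ref{lem:FK},
$$
Ee^{\Phi(L)}=\tfrac12[g,S^\kappa_Lg]\le e^{(\beta_0+o(1))L}.
$$
Choose $N$ so large that $B=\{x:|x|\le N,\ \psi(x)\le Ng(x)\}$ satisfies $[\psi1_{B^c},\psi]\le\frac14$. By symmetry and positivity,
$$
[\psi1_B,S^\kappa_L(\psi1_B)]\ge[\psi,S^\kappa_L\psi]-2[\psi1_{B^c},S^\kappa_L\psi]\ge\tfrac12e^{\beta_0L}.
$$
Therefore
\begin{equation}
\label{eq:lower}
E\bigl\{e^{\Phi(L)};\ |U(0)|\le N,\ |U(L)|\le N\bigr\}\ge e^{\beta_0L}/(4N^2),
\end{equation}
and the limit equals $\beta_0$. If $b=0$, applying $\Fo$ to the eigenvalue equation gives the stated description.

(ii) We have $\log Ee^{yX_{\rm ex}}\sim y^2/24$ as $y\to\infty$ (see \cc{Janson (2007)}). So for $\theta>2$, formula (\ref{eq:nu}) gives $\log\kappa(\ell)\sim(\theta-2)^2\ell^3/24$, and the condition in (i) holds whenever $\theta<2+2\sqrt b$. In this range $J_\kappa$ depends analytically on $\theta$, as a bounded operator on ${\cal H}_b$. Near any such $\theta$, the simple isolated eigenvalue $\Lambda(\theta)$ has an analytic continuation, which is the only eigenvalue in a small disc. The function $\Lambda$ is convex, hence continuous, and so coincides with this continuation. Equation (\ref{eq:schr}) follows from (\ref{eq:scaled}).

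Near $\theta=0$ we take $b=0$ and normalize the eigenfunction by $[g,\psi_\theta]=2$, so that $\psi_\theta=g+\theta w+O(\theta^2)$ with $w\in L^0_2$. Let $\kappa_j$, $\mu$ and $k$ be as in the proof of Theorem \ref{th:const}(i). The first order terms of the eigenvalue equation give $\Lambda'(0)=\mu=2v$ and $Mw=-k$. Pairing the second order terms with $g$ gives $\Lambda''(0)=\frac12[g,J_{\kappa_2}g]+[k,w]$. By (\ref{eq:green}) this equals $\sigma^2=v/9$.

(iii) Restricting to a subinterval raises the GCM, and adding a linear function does not change the area. So $A_{L+L'}$ is at least the sum of $A_L$ and an independent copy of $A_{L'}$. Also $0\le A_L\le2L\max_{[0,L]}|W|$, so $\Lambda_L$ is finite on $\R$. For $\theta\ge0$, superadditivity gives $\lim_L\Lambda_L(\theta)=\sup_L\Lambda_L(\theta)$.

Let $0\le\theta<4$. If $|U(N)|\le N$ and $|U(L-N)|\le N$, then $[\tau(N),\tau(L-N)]\subset[0,L]$, and $A_L\ge\int_{\tau(N)}^{\tau(L-N)}\zeta$. By (\ref{eq:lower}) and stationarity, the limit is at least $\Lambda(\theta)$.

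Conversely, let $i$ and $j$ be the smallest positive integers with $\tau(-i)\le0$ and $\tau(L+j)\ge L$. Then $A_L\le\int_{\tau(-i)}^{\tau(L+j)}\zeta$. If $i\ge2$ then $-U(1-i)<1-i$, and if $j\ge2$ then $U(L+j-1)<1-j$. Put $\phi_1=S^\kappa_1g$, and $\phi_j=1_{(-\infty,1-j)}S_1^\kappa g$ for $j\ge2$. Splitting according to the values of $i$ and $j$, and using Lemma \ref{lem:FK} and the Markov property, we get
$$
Ee^{\theta A_L}\le\tfrac12\sum_{i,j\ge1}\bigl[\phi_i,S^\kappa_{L+i+j-2}\phi_j\bigr].
$$
Choose $b'<b<1$ with $\theta<2+2\sqrt{b'}$. As $S^\kappa_1g$ belongs to both ${\cal H}_{b'}$ and ${\cal H}_b$, we have $\|\phi_j\|_b=O(\exp\{-\frac23(b-b')(j-1)^3\})$. So the sum is $O(e^{(\Lambda(\theta)+\varepsilon)L})$ for every $\varepsilon>0$. This proves (iii) for $\theta<4$, and the case $\theta=4$ follows by monotone convergence.

Finally, the GCM lies below the chord over $[0,L]$, so that
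\begin{equation}
\label{eq:chord}
A_L\ge\int_0^L(V-{\rm chord})\stackrel{\cal D}=N\bigl(-\tfrac16L^3,\tfrac1{12}L^3\bigr).
\end{equation}
Hence $\Lambda_L(\theta)\ge\theta(\theta-4)L^2/24$ for $\theta\ge0$, which settles the case $\theta>4$.
\eop

\pf{Theorem \ref{th:tail}}
We have $K\ge0$ on $[0,\theta_*)$, $K(0)=0$ and $K'(0)=m$. So $I$ is Lipschitz, $I(y)>0$ for $y>m$, and $I(y)/y\to\theta_*$ as $y\to\infty$. Write $t=t_n$. By passing to subsequences we may assume that $n^{2/3}t\to y\in(m,\infty]$. Call a sequence of events $E_n$ negligible if $(nt)^{-1}\log P(E_n)\to-\infty$. Below, $c$ denotes positive constants, and all $O$ and $o$ terms have nonrandom bounds that are uniform over intervals and blocks.

\vspace{0.2cm}\noindent
{\it Step 1: reduction to a weighted area.}
Let $d=t^{3/4}$, and let $\Omega_n$ be the event that
$$
|\F_n(E)-F_0(E)|\le t^{0.48}|E|^{1/2}\quad\text{for all intervals $E\subset[0,a]$ of length }|E|\ge d .
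$$
Apply Bernstein's inequality to the intervals with endpoints on a grid of mesh $a/n$, and approximate other intervals from inside and outside. Since $t\ge cn^{-2/3}$, this gives $P(\Omega_n^c)\le\exp(-cnt^{0.96})$, which is negligible. On $\Omega_n$ we have $\sup|\HH_n-H_0|=O(t^{0.48})$, and the same bound holds for $\hat H_n-H_0$. Moreover, $\HH_n(E)-H_0(E)=O(t^{0.48}|E|^{1/2})$ when $|E|\ge d$. We work on $\Omega_n$ in this step and the next.

At the endpoints of a face of $\hat H_n$ we have $\hat H_n(x)=\HH_n(x-)$. So the increment of $\HH_n(\cdot-)$ over the left half of a face is at least its increment over the right half. For a face of length $\ell\ge2d$, the bound $h_0'\ge c$ then gives $\ell^2=O(t^{0.48}\ell^{1/2})$. Hence all faces have length $O(t^{0.32})$.

Let $[x,x']$ be a face with $x\le a-d$ and $x'\ge d$. By convexity, its slope lies between $\HH_n((x'-d,x'))/d$ and $\HH_n([x,x+d])/d$. Thus $\hat H_n'=h_0+o(1)$ on this face. The remaining faces lie in $[0,d]$ or in $[a-d,a]$. On them both $\HH_n-\hat H_n$ and the total increase of $\hat H_n$ are $O(d)$.

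Almost surely, the function $\F_n-\hat F_n$ vanishes at $0$ and at $a$, and its jumps have size $1/n$. Integrating the differential of its square gives
$$
T_n=\int_0^a(\F_n-\hat F_n)\,d\hat F_n-\frac{\F_n(a)}{2n}
=\int_0^ae^{-2\hat H_n}\bigl(1-e^{-(\HH_n-\hat H_n)}\bigr)\hat H_n'\,dx-\frac{\F_n(a)}{2n}.
$$
Since $d^2+1/n=o(t)$, we conclude that
\begin{equation}
\label{eq:TD}
T_n=(1+o(1))D_n+o(t),\qquad D_n=\int_0^a\omega\,(\HH_n-\hat H_n)\,dx,\qquad\omega=f_0(1-F_0).
\end{equation}

\vspace{0.2cm}\noindent
{\it Step 2: blocks.}
Let $\delta=t^{0.3}$ and fix an integer $J\ge2$. For $0\le j<J$, cut $[0,a]$ at the points of $\delta(\mathbb Z+j/J)$ that lie in $[\delta,a-\delta]$. The blocks have lengths between $\delta$ and $2\delta$. Define $D_n^{(j)}$ like $D_n$, but with the GCM taken on each block separately. Then $D^{(j)}_n\le D_n$. On a face of $\hat H_n$ that contains no cut point, the two minorants agree. Since faces have length $o(\delta)$, each face contains a cut point for at most one $j$. Therefore $\sum_j(D_n-D_n^{(j)})\le D_n$, and
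\begin{equation}
\label{eq:shift}
D_n^{(0)}\le D_n\le\frac J{J-1}\max_jD_n^{(j)} .
\end{equation}

\vspace{0.2cm}\noindent
{\it Step 3: coupling.}
Fix $j$, and denote the blocks by $E_k=[x_k,x_{k+1}]$. Let $n_k$ be the number of observations exceeding $x_k$. Given the data up to $x_k$, these observations form a sample from $G_k=1-\exp\{H_0(x_k)-H_0\}$. If $\G_k$ is their empirical distribution function, then $\HH_n-\HH_n(x_k)=-\log(1-\G_k)$ on $E_k$.

We construct the data block by block. At stage $k$ we draw a new sample of size $n_k$ from $G_k$, coupled with a Brownian bridge $\mathbb B_k$ as in \cc{Koml\'os, Major and Tusn\'ady (1975)}, and we keep the points that fall in $E_k$. The conditional law of $\mathbb B_k$ does not depend on the past, so the bridges are independent. In this coupling, the excess of
$$
n_k\sup\bigl|\G_k-G_k-n_k^{-1/2}\mathbb B_k(G_k)\bigr|
$$
over a constant times $\log n$ has an exponential tail with universal constants.

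The process $\mathbb B_k(G_k)/(1-G_k)$ is a Gaussian martingale, with variance density $h_0/(1-G_k)=h_0(x_k)+O(\delta)$ on $E_k$. So it equals $h_0(x_k)^{1/2}W_k+\Delta_k$ there, where the $W_k$ are independent standard Brownian motions started at $x_k$, and $\Delta_k$ is a Gaussian martingale of total variance $O(\delta^3)$. Let $\xi_k$ be the sum of the positive part of the excess above, of $\delta^{-1}\sup_{E_k}\mathbb B_k(G_k)^2$, and of $\delta^{-3}\sup_{E_k}\Delta_k^2$. Given the past, $\xi_k$ has a uniformly bounded exponential moment. There are $O(n^{0.2})$ blocks, so the event $\sum_k\xi_k>nt^{0.96}$ is negligible.

Outside this event and on $\Omega_n$, we have $n_k=n(1-F_0(x_k))(1+o(1))$ and
$$
\sup_{E_k}(\G_k-G_k)^2=O\bigl((\log n+\xi_k)/n\bigr)=o(1).
$$
Expanding the logarithm, we find that on $E_k$ the function $\HH_n$ equals a constant plus
$$
Y_k=H_0+\sigma_kW_k,\qquad\sigma_k^2=h_0(x_k)/n_k,
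$$
up to an error $O\bigl((\log n+\xi_k)/n+(\delta^3\xi_k/n)^{1/2}\bigr)$. Taking the GCM is a contraction for the supremum norm. By the Cauchy--Schwarz inequality, replacing $\HH_n$ by $Y_k$ on each block therefore changes $nD_n^{(j)}$ by
$$
O\Bigl(\log n+\delta\sum_k\xi_k+n^{1/2}\delta^2\Bigl(\sum_k\xi_k\Bigr)^{1/2}\Bigr)=O\bigl(\log n+nt^{1.26}+nt^{1.08}\bigr)=o(nt).
$$

Adding a convex function to a function does not increase the distance to the GCM at any point. Put
$$
\bar\sigma_k^2=\frac{h_0(x_k)}{n(1-F_0(x_k))},\qquad p_k=\frac{h_0'(x_k)}{2\bar\sigma_k}.
$$
On $E_k$ we have $H_0''/\sigma_k=2p_k(1+o(1))$. So the distance of $Y_k/\sigma_k$ to its GCM lies between the corresponding distances for $W_k+px^2$, for two nonrandom values $p=p_k(1+o(1))$. By Brownian scaling, the area for $W_k+px^2$ on $E_k$ is distributed as $p^{-1}A_{p^{2/3}|E_k|}$. Furthermore,
$$
n\,\omega(x_k)\bar\sigma_k/p_k=r(x_k),\qquad p_k^{2/3}=n^{1/3}r(x_k)^{-2/3}f_0(x_k).
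$$
Consequently, outside a negligible event,
\begin{equation}
\label{eq:sandwich}
Z_n^--o(nt)\le nD_n^{(j)}\le Z_n^++o(nt).
\end{equation}
Here each of $Z_n^\pm$ has the form $\sum_kr_kA^{(k)}_{L_k}$, with independent terms and with nonrandom
$$
r_k\sim r(x_k),\qquad L_k\sim n^{1/3}r(x_k)^{-2/3}f_0(x_k)|E_k|,
$$
uniformly in $k$. Note that $\min_kL_k\to\infty$.

\vspace{0.2cm}\noindent
{\it Step 4: upper bound.}
For $0\le\theta<\theta_*$, Theorem \ref{th:cgf}(iii) gives
$$
\log Ee^{\theta Z_n^+}\le\sum_kL_k\Lambda(\theta r_k)=n^{1/3}\{K(\theta)+o(1)\}.
$$
Combine Markov's inequality with (\ref{eq:TD})--(\ref{eq:sandwich}) and a union bound over $j$. This gives
$$
\log P(T_n\ge t)\le-\theta(1-1/J)\,nt+n^{1/3}K(\theta)+o(nt).
$$
Letting $J\to\infty$ and optimizing over $\theta$ yields the required upper bound, both for $y<\infty$ and for $y=\infty$.

\vspace{0.2cm}\noindent
{\it Step 5: lower bound.}
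For each $\varepsilon>0$, relations (\ref{eq:TD})--(\ref{eq:sandwich}) show that $P(T_n\ge t)$ is at least $P(Z_n^->(1+\varepsilon)nt)$ minus the probability of a negligible event.

First let $y<\infty$, and fix $L$. By superadditivity, $Z_n^-$ is at least the sum in which each $A^{(k)}_{L_k}$ is replaced by $\lfloor L_k/L\rfloor$ independent copies of $A_L$. The cumulant generating function of this sum, divided by $n^{1/3}$, converges on $\R$ to the finite differentiable function
$$
K_L(\theta)=\int_0^ar^{-2/3}\Lambda_L(\theta r)\,dF_0 .
$$
With $y'=(1+2\varepsilon)y$, the G\"artner--Ellis theorem (\cc{Dembo and Zeitouni (1998)}, Theorem 2.3.6) gives
$$
\liminf n^{-1/3}\log P\bigl(Z_n^->(1+\varepsilon)nt\bigr)\ge-\sup_{\theta\ge0}\{\theta y'-K_L(\theta)\}.
$$
Along $L=1,2,4,\dots$, the continuous functions $\theta y'-K_L(\theta)$ decrease to $\theta y'-K(\theta)$ on $[0,\infty)$. By (\ref{eq:chord}) they tend to $-\infty$ as $\theta\to\infty$. Their upper level sets are thus compact and nested, so their suprema converge to the supremum of the limit. This supremum is $I(y')$, since $K$ is left continuous at $\theta_*$ and infinite beyond it. Now let $\varepsilon\downarrow0$.

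Finally let $y=\infty$. Choose a block with $r_k\to\max r$, and put $z=(1+\varepsilon)nt/r_k$ and $L=(6z)^{1/3}$. Since $t^{1/3}=o(\delta)$, we have $L\le L_k$ for large $n$. By superadditivity and (\ref{eq:chord}),
$$
P\bigl(Z_n^->(1+\varepsilon)nt\bigr)\ge P(A_L>z)\ge P\bigl(N(-z,\tfrac12z)>z\bigr)=e^{-(4+o(1))z}.
$$
As $4z\sim(1+\varepsilon)\theta_*nt$, letting $\varepsilon\downarrow0$ completes the proof.
\eop

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Crum, M.M. (1955). Associated Sturm--Liouville systems. {\it Quart. J. Math.} {\bf 6}, 121--127.
\item Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. {\it Ann. Statist.} {\bf 35}, 1080--1104.
\item Durot, C. (2008). Testing convexity or concavity of a cumulated hazard rate. {\it IEEE Trans. Reliab.} {\bf 57}, 465--473.
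\item Durot, C. and Tocquet, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 39}, 217--240.
\item Frachebourg, L. and Martin, Ph.A. (2000). Exact statistical properties of the Burgers equation. {\it J. Fluid Mech.} {\bf 417}, 323--349.
\item Giraud, C. (2001). Genealogy of shocks in Burgers turbulence with white noise initial velocity. {\it Comm. Math. Phys.} {\bf 223}, 67--86.
\item Groeneboom, P. (1983). The concave majorant of Brownian motion. {\it Ann. Probab.} {\bf 11}, 1016--1027.
\item Groeneboom, P. (1985). Estimating a monotone density. In {\it Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol. II, 539--555. Wadsworth.
\item Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. {\it Probab. Theory Related Fields} {\bf 81}, 79--109.
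\item Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. {\it Electron. J. Probab.} {\bf 16}. arXiv:1011.0028.
\item Groeneboom, P., Hooghiemstra, G. and Lopuha\"a, H.P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. {\it Ann. Statist.} {\bf 27}, 1316--1347.
\item Groeneboom, P. and Jongbloed, G. (2012). Isotonic $L_2$-projection test for local monotonicity of a hazard. {\it J. Statist. Plann. Inference} {\bf 142}, 1644--1658. Numbering as in arXiv:1101.3306.
\item Groeneboom, P. and Jongbloed, G. (2013). Testing monotonicity of a hazard: asymptotic distribution theory. {\it Bernoulli} {\bf 19}, 1965--1999. Numbering as in arXiv:1101.3333.
\item Groeneboom, P. and Wellner, J.A. (2001). Computing Chernoff's distribution. {\it J. Comput. Graph. Statist.} {\bf 10}, 388--400.
\item Hall, P. and Van Keilegom, I. (2005). Testing for monotone increasing hazard rate. {\it Ann. Statist.} {\bf 33}, 1109--1137.
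\item Janson, S. (2007). Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas. {\it Probab. Surv.} {\bf 4}, 80--145.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. {\it Z. Wahrsch. Verw. Gebiete} {\bf 32}, 111--131.
\item Kulikov, V.N. and Lopuha\"a, H.P. (2005). Asymptotic normality of the $L_k$-error of the Grenander estimator. {\it Ann. Statist.} {\bf 33}, 2228--2255.
\item Kulikov, V.N. and Lopuha\"a, H.P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. {\it J. Theoret. Probab.} {\bf 21}, 356--377.
\item Lopuha\"a, H.P. and Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. {\it Statist. Probab. Lett.} {\bf 139}, 119--128.
\item Menon, G. and Srinivasan, R. (2010). Kinetic theory and Lax equations for shock clustering and Burgers turbulence. {\it J. Stat. Phys.} {\bf 140}, 1195--1223.
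\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. {\it Ann. Statist.} {\bf 28}, 1083--1104.
\item Nagel, R., ed. (1986). {\it One-parameter Semigroups of Positive Operators}. Lecture Notes in Math. {\bf 1184}. Springer.
\item Pitman, J. and Uribe Bravo, G. (2012). The convex minorant of a L\'evy process. {\it Ann. Probab.} {\bf 40}, 1636--1674.
\end{list}

\end{document}
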